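# A short-memory minimization model for continuous and repetitive motion control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot arm that solves a least-squares problem at each instant may jump, or may fail to repeat its motion when the task repeats. The classical remedy is a continuous inverse of the kinematic map, which often does not exist. We let the posture depend on the last $\tau$ time units of the reference path, with $\tau>0$ arbitrarily small. The kinematic map is smooth, references have speed at most $V$, and motions stay in a compact set of nonsingular postures. On a compact task region whose nearby points are joined by short paths, such a tracker exists if and only if some compact set of postures meets exactly one self-motion manifold over each target. It is generated by a locally strongly convex unconstrained model. Its joint speed is $O(V+1/\tau)$, which is optimal when no continuous inverse exists. Planar arms and spherical wrists without joint limits or obstacles satisfy the criterion on every compact set of targets that have nonsingular postures. In particular, four axes suffice for exact, continuous and repetitive control of all orientations. For nonconvex problems with $d$ parameters and a given roadmap of near-minimizers, we obtain a dimension-free speed bound with memory of order $\log^*d$, and this order is necessary in the worst case.

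*Mathematics Subject Classification:* 90C31, 70B15, 54C65

*Keywords:* Time-varying optimization, Motion control, Repeatability, Continuous selection

## 1. Introduction

This paper determines when a robot arm can follow every path in a task region continuously and with repeatable postures. It also gives a minimization model that does so whenever this is possible.

Let $F$ send the joint variables $\theta$ of an arm to the position of its end-effector, and let $r(t)$ be a reference path. Abubakar et al. (2022) applied their Liu-Storey-type method, NMLS, to

$$\min_\theta\ \tfrac12\|F(\theta)-r(t)\|^2 \tag{1}$$

at successive instants, starting each solve from the preceding answer. They observed a sudden shift of a two-joint arm and asked for a new model that generates continuous and repetitive motion.

We study this question for general arms. The joint space $Q$ is a flat product of circles and lines. The task space $W\subset\mathbb R^d$ is a closed smooth submanifold, and the task region $K\subset W$ is nonempty and compact. The admissible postures form an open set $U\subset Q$, on which $F:U\to W$ is smooth with surjective derivative. Thus $U$ excludes singularities, and it may also exclude collisions and violations of joint limits. The connected components of $U_r=F^{-1}(r)$ are the *self-motion manifolds* over $r$ (Burdick, 1989).

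A *reference* is a $V$-Lipschitz map $r:\mathbb R\to K$. A task that begins at time $0$ is extended to negative times by a constant. A *tracker* assigns to every reference a continuous motion $\theta$ with $F(\theta(t))=r(t)$, all motions lying in one compact subset of $U$. It has *speed* $S$ if every motion is $S$-Lipschitz. It has *memory* $\tau$ if, for a fixed map $G$,

$$\theta(t)=G\big(r(t+\cdot)|_{[-\tau,0]}\big). \tag{2}$$

Property (2) is a strong form of repeatability. Whenever a stretch of the task recurs, the arm repeats its motion after time $\tau$, whatever happened before. In particular, if $r$ is periodic from time $t_0$, then $\theta$ has the same period from time $t_0+\tau$. The tracker is told neither the period nor $t_0$.

A tracker with memory zero is given by an inverse of $F$. We call a continuous map $s:K\to U$ with $F(s(r))=r$ an *inverse function*.

Klein and Huang (1983) showed that minimum-norm joint updates drift along closed paths, and Shamir and Yomdin (1988) characterized the differential rules that do not. Baker and Wampler (1988) proved that a tracking algorithm which closes every closed path comes from an inverse function. Their work and that of Gottlieb (1988) show that this is a severe restriction. For example, no revolute wrist has an inverse function on $SO(3)$, however many joints it has (see also Pavešić, 2017).

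Existing methods work around the obstruction. They penalize drift from the initial posture (Zhang and Zhang, 2013), add equations that are valid on part of the joint space (Baillieul, 1985; Lloyd, 2026), or accept discontinuities and interruptions (Hauser and Emmons, 2018; Wang et al., 2024). Hysteresis can lift paths when no inverse function exists (Mayhew et al., 2013), but it keeps its state indefinitely, so the posture depends on the remote past. Replanning at the ticks of a clock also fails (2), because the motion then depends on the phase of the clock.

We show that any positive memory removes the obstruction, except for the part that concerns connected components. Call a compact set $Z\subset U$ a **branch** if $F(Z)=K$ and $Z$ meets exactly one self-motion manifold over each $r\in K$. Our results are the following.

- If nearby points of $K$ are joined by short paths, a tracker with finite memory exists if and only if a branch exists. Every memory $\tau>0$ is then possible, with speed $O(V+1/\tau)$. This order is optimal when there is no inverse function (Theorems 2.6 and 2.7).
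- Near-minimizers of a nonconvex problem with $d$ parameters can be followed along a given roadmap with a speed bound independent of $d$. The memory needed for this has worst-case order $\log^*d$ (Theorem 3.1).
- Planar arms and spherical wrists without joint limits or obstacles have a branch as soon as each target has a nonsingular posture (Theorem 3.3).

Here $\log^*d$ is the number of times $\log_2$ must be applied to $d+1$ to obtain a number at most $1$.

The main step is to extract well-spaced switching times from the reference itself. For this we borrow the label reduction of Cole and Vishkin (1986), and thinning over doubling scales as in Kuhn et al. (2005). The switching times play the role of the markers of Krieger (1982). The lower bound in $d$ is an analogue of the coloring bound of Linial (1992).

Section 2 contains the algorithm and the characterization. Section 3 treats nonconvex minimization and specific arms, and Section 4 concludes.

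## 2. Algorithm and theoretical results

For $\gamma\in U$, let $\Pi(\gamma)$ be the orthogonal projector onto $\ker DF(\gamma)$. We replace (1) by

$$\min_\theta\ \Phi(\theta;\gamma,r):=\tfrac12\|F(\theta)-r\|^2+\tfrac12\|\Pi(\gamma)(\theta-\gamma)\|^2, \tag{3}$$

where $\gamma=\gamma(t)$ is a guide posture. Differences of nearby postures are taken in flat local coordinates. The second term is a standard local way to remove redundancy. The new element is the choice of $\gamma(t)$.

A *$(\delta,D)$-roadmap* consists of postures $s(p)$ for $p\in K$, together with $D$-Lipschitz paths $\xi_{pq}:[0,1]\to Q$ from $s(p)$ to $s(q)$ whenever $\|p-q\|\le\delta$. No continuity in $p$ or $q$ is required. Fix a smooth function $\omega:[0,1]\to[0,1]$ that equals $0$ near $0$, equals $1$ near $1$, and satisfies $0\le\omega'\le2$.

> **Algorithm 1: Short-memory tracking**
>
> **Input:** A speed bound $V$ and a $(\delta,D)$-roadmap. Put $w=\delta/(450V)$.
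>
> **Step 1:** From the recent reference, compute the anchor $a(t)$ of Lemma 2.1 with $\eta=\delta/3$.
>
> **Step 2:** If the anchor jumped from $p$ to $q$ at a time $x\in(t-w,t]$, put $\gamma(t)=\xi_{pq}\big(\omega((t-x)/w)\big)$. Otherwise put $\gamma(t)=s(a(t))$.
>
> **Step 3:** Let $\theta(t)$ be the minimizer of $\Phi(\cdot\,;\gamma(t),r(t))$ near $\gamma(t)$.

The anchor has a minimum time between switches, as a hysteresis rule does, but it has finite memory.

**Lemma 2.1.** *Let $K\subset\mathbb R^d$ be compact and let $\eta,V>0$. There are a finite set $\mathcal N\subset K$ and a rule assigning to each reference a right-continuous step function $a:\mathbb R\to\mathcal N$ such that:*

1. *$\|a(t)-r(t)\|\le\eta$ for all $t$;*
2. *the jumps of $a$ are more than $\eta/(150V)$ apart;*
3. *the rule has memory $O((\log^*d)\,\eta/V)$, with an absolute implied constant.*

**Proof.** Rescale space and time so that $\eta=3$ and $V=1$. Let $\mathcal N$ be a maximal subset of $K$ with mutual distances greater than $1$, and fix an order on it. Every rule below commutes with shifts of time.

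*Labelled events.* Call $p\in\mathcal N$ active at time $t$ if $\|r(u)-p\|\le1$ for some $u\in(t-1,t]$. Some point is always active. Let $b(t)$ be the first active point, so that

$$\|b(t)-r(t)\|\le2. \tag{4}$$

The active times of $p$ form a set $E_p+[0,1)$ with $E_p$ closed. Its components are intervals of length at least $1$, closed on the left and open on the right. Hence distinct left endpoints are more than $1$ apart, and so are distinct right endpoints. Call these finite endpoints the *events* of $p$. The function $b$ is right-continuous and jumps only at events. Whether $t$ is a left or right endpoint for $p$ is determined by $r|_{[t-2,t]}$.

By comparison of volumes, a ball of radius $5$ contains at most $11^d$ points of $\mathcal N$. Color $\mathcal N$ greedily with $11^d$ colors so that distinct points at distance at most $5$ have different colors. Label an event by the color of its point and its type, left or right. Encode the labels as $0,\dots,M-1$, where $M=2\cdot11^d$. Merge simultaneous events and keep the smallest label.

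At an event of $p$ we have $\|r(t)-p\|\le2$. Two events at most one time unit apart therefore belong to points at distance at most $5$. Equal labels would force the same point and the same type, which is impossible. So **distinct events at most one time unit apart have different labels**. In particular, a closed interval of length $1$ contains at most $M$ events.

*Thinning.* Choose $J$ with $2^J\ge M$, and put $\lambda_j=2^{j-J}/50$ for $0\le j\le J$. We construct sets of events $T_j$ whose points are more than $\lambda_j$ apart.

Let $T_0$ consist of the events $t$ with no event in $[t-\lambda_0,t)$. From any event, move repeatedly to the preceding event while it is within $\lambda_0$. This stops after fewer than $M$ moves, since otherwise a unit interval would contain $M+1$ events. Every event is thus within $M\lambda_0\le1/50$ of $T_0$.

Given $T_j$ with $j<J$, link consecutive points whose distance is at most $2\lambda_j$. Linked points have different original labels. Starting from these labels, repeat the following simultaneous update. A point with a linked predecessor finds the lowest binary position $i$ at which their labels differ. A point with no linked predecessor takes $i=0$. The new label is $2i+\beta$, where $\beta$ is the point's own digit in position $i$.

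Linked points still have different labels, because if they select the same position, their digits there differ. An update replaces a bound $m$ on the number of labels by $2\lceil\log_2m\rceil$. After a fixed number $k=O(\log^*d)$ of updates, all labels lie in $\{0,\dots,5\}$.

Let $T_{j+1}$ consist of the points whose final label exceeds those of all their linked neighbors. Two retained points either have a point of $T_j$ between them or are consecutive and unlinked. In both cases they are more than $2\lambda_j=\lambda_{j+1}$ apart. Following increasing labels reaches a retained point in at most five moves, so every point of $T_j$ is within $10\lambda_j$ of $T_{j+1}$. Membership of $t$ in $T_{j+1}$ is determined by the points of $T_j$, with their original labels, in $[t-2(k+1)\lambda_j,\ t+2\lambda_j]$.

Put $T=T_J$. Since $\sum_{j<J}\lambda_j<1/50$, we obtain three facts:

- the points of $T$ are more than $1/50$ apart;
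- every event is within $11/50<1/4$ of $T$;
- membership of $t$ in $T$ is determined by $r$ on $[t-k-3,\ t+1/25]$.

*The anchor.* If $T$ has a last point $x\le t$, put $\tilde a(t)=b(x+1/4)$. If $T$ has no point in $(-\infty,t]$, put $\tilde a(t)=b(t-1/4)$. In the latter case there are no events up to time $t-1/4$, so $b$ is constant there. Thus $\tilde a$ is right-continuous and jumps only at points of $T$.

If the last point satisfies $x<t-1/2$, then $[x+1/4,\ t-1/4]$ contains no event, and again $\tilde a(t)=b(t-1/4)$. So the rule never needs to locate a point of $T$ before time $t-1/2$. It follows that $\tilde a(t)$ is determined by $r$ on $[t-k-7/2,\ t+1/4]$, and that it equals $b(u)$ for some $u$ with $|u-t|\le1/4$.

Finally, put $a(t)=\tilde a(t-1/4)$. This rule has memory $k+4$, its jumps are more than $1/50$ apart, and (4) gives $\|a(t)-r(t)\|\le5/2$. □

**Lemma 2.2.** *The guide $\gamma$ of Algorithm 1 has speed at most $900DV/\delta$ and memory at most $c_0(\log^*d)\,\delta/V$, where $c_0$ is an absolute constant. Each $\gamma(t)$ lies on a path $\xi_{pq}$ with $\|p-r(t)\|\le\delta$. If the roadmap paths are smooth, so is $\gamma$.*

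**Proof.** At a jump from $p$ to $q$ at time $x$, both points are within $\delta/3$ of $r(x)$. Hence $\xi_{pq}$ is defined. Jumps are more than $w$ apart, so each transition ends before the next begins. During a transition the speed is at most $2D/w$, and $\|r(t)-p\|\le\delta/3+Vw\le\delta$. Between transitions $\gamma(t)=\xi_{pp}(0)$ with $p=a(t)$.

The value $\gamma(t)$ is determined by $a|_{[t-w,t]}$, which gives the memory bound. Smoothness follows because $\omega$ is constant near both ends. □

The next two lemmas justify Step 3 and supply the roadmap.

**Lemma 2.3.** *For each compact $C\subset U$ there are $\eta_0,\varepsilon_0,\mu>0$ such that the closed $\eta_0$-neighborhood of $C$ lies in $U$ and the following holds. If $\gamma\in C$, $r\in W$ and $\|r-F(\gamma)\|\le\varepsilon_0$, then $\Phi(\cdot\,;\gamma,r)$ is $\mu$-strongly convex on the ball of radius $\eta_0$ about $\gamma$. It has exactly one zero $P(\gamma,r)$ there, and this zero is within $\eta_0/2$ of $\gamma$. The map $P$ is smooth with bounded derivatives, and*

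$$F(P(\gamma,r))=r,\qquad P(\gamma,F(\gamma))=\gamma .$$

**Proof.** At $\theta=\gamma$ and $r=F(\gamma)$, the Hessian of $\Phi$ is $DF(\gamma)^TDF(\gamma)+\Pi(\gamma)$, which is positive definite. Continuity and compactness give uniform strong convexity for small $\eta_0$ and $\varepsilon_0$.

The map $\theta\mapsto\big(F(\theta),\Pi(\gamma)(\theta-\gamma)\big)$ into $W\times\ker DF(\gamma)$ has invertible derivative at $\gamma$. The projector is smooth in $\gamma$ because $DF$ has constant rank. After decreasing $\varepsilon_0$, the inverse function theorem with parameters and compactness give the smooth zero $P$. Strong convexity makes it unique. □

**Lemma 2.4.** *Let $Z$ be a branch. There are a compact $C\subset U$ and a constant $D$ such that, for every $\varepsilon>0$, some $\delta>0$ has the following property. Any $y,y'\in Z$ with $\|F(y)-F(y')\|\le\delta$ are joined by a smooth $D$-Lipschitz path $[0,1]\to C$ along which $\|F-F(y)\|\le\varepsilon$.*

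**Proof.** For a path $\xi$ from $z$ to $z'$, and a pair $(y,y')$ near $(z,z')$, write

$$\xi^{y,y'}(u)=\xi(u)+(1-u)(y-z)+u(y'-z').$$

The set $Y=\{(z,z')\in Z^2:F(z)=F(z')\}$ is compact. Each pair in $Y$ is joined by a smooth path $\xi$ in its self-motion manifold. Apply Lemma 2.3 to a compact neighborhood of this path. For every sufficiently close pair $(y,y')\in Y$, the path

$$u\mapsto P\big(\xi^{y,y'}(u),F(y)\big) \tag{5}$$

joins $y$ to $y'$, and $F$ is constant on it. These paths lie in one compact subset of $U$ and share a Lipschitz constant. A finite cover of $Y$ now gives a compact $C_0\subset U$ and a constant $D_0$ such that every pair in $Y$ is joined by a smooth $D_0$-Lipschitz path in $C_0$ on which $F$ is constant.

Let $C\subset U$ be a compact neighborhood of $C_0$, and put $D=D_0+2$. Given $\varepsilon$, choose $\eta\in(0,1]$ so that moving a point of $C_0$ by at most $\eta$ keeps it in $C$ and changes $F$ by at most $\varepsilon/2$. By compactness of $Z^2$, for small $\delta$ every pair $(y,y')$ in the statement is within $\eta$, in each entry, of a pair in $Y$. If $\xi$ is the path of that pair, then $\xi^{y,y'}$ has the required properties. □

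For the converse direction we need a mild condition on the region. It holds for convex sets, annuli and compact submanifolds.

**Assumption 2.5.** For every $p\in K$ and $\varepsilon>0$, all points of $K$ sufficiently close to $p$ are joined to $p$ by a path in $K$ of length less than $\varepsilon$.

Say that a tracker *settles* if there is a map $s:K\to U$, not necessarily continuous, with the following property. Whenever the reference equals $p$ for all sufficiently early times and $q$ for all sufficiently late times, the motion tends to $s(p)$ as $t\to-\infty$ and to $s(q)$ as $t\to+\infty$. Such a tracker may use the whole past and future of the reference, and it need not have bounded speed. Every tracker with finite memory settles.

**Theorem 2.6.** *Under Assumption 2.5, the following are equivalent.*

*(i) For some $V>0$, there is a tracker that settles.*

*(ii) There is a branch.*

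*(iii) There are a constant $A$ and a compact subset of $U$ such that, for all $V,\tau>0$, some tracker has values in that set, memory $\tau$, and speed at most $A(V+1/\tau)$.*

*The implication (ii)⇒(iii) holds for every compact $K$. The tracker is given by Algorithm 1, and it sends $C^k$ references to $C^k$ motions for every $k$.*

**Proof.** (ii)⇒(iii). Take $C$ and $D$ from Lemma 2.4, and take $\varepsilon_0$ from Lemma 2.3 for this $C$. Let $\delta_0$ correspond to $\varepsilon_0/2$ in Lemma 2.4, and decrease it so that $\delta_0\le\varepsilon_0/2$. Choose any $s(p)\in Z\cap U_p$. Lemma 2.4 gives a smooth $(\delta_0,D)$-roadmap in $C$, with $\|F-p\|\le\varepsilon_0/2$ along $\xi_{pq}$.

Run Algorithm 1 on this roadmap with

$$\delta=\min\Big\{\delta_0,\ \frac{V\tau}{c_0\log^*d}\Big\}.$$

By Lemma 2.2, the guide is smooth, has memory $\tau$, and satisfies

$$\|F(\gamma(t))-r(t)\|\le\varepsilon_0,\qquad \|\dot\gamma\|\le900D\Big(\frac V{\delta_0}+\frac{c_0\log^*d}{\tau}\Big).$$

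Therefore $\theta(t)=P(\gamma(t),r(t))$ is defined and tracks $r$ exactly. It lies in the closed $\eta_0$-neighborhood of $C$. The speed bound and the smoothness follow from Lemma 2.3 and the chain rule.

(iii)⇒(i) was noted above.

(i)⇒(ii). Let the tracker take values in the compact set $C\subset U$. Let $Z\subset C$ be the closure of $s(K)$, so that $F(Z)=K$. Take $z\in Z$, put $p=F(z)$, and choose $p_j\in K$ with $s(p_j)\to z$. Then $p_j\to p$.

Apply Lemma 2.3 to $C$. For large $j$, Assumption 2.5 gives a reference that rests at $p$, moves to $p_j$ and rests there, always staying within $\varepsilon_0$ of $p$. Its motion, with the two limits added, is a path in $C$ from $s(p)$ to $s(p_j)$. Applying $P(\cdot,p)$ gives a path in $U_p$ from $s(p)$ to $P(s(p_j),p)$.

These endpoints converge to $P(z,p)=z$. Components of $U_p$ are closed in $U_p$, so $z$ lies in the component of $s(p)$. Hence $Z$ is a branch. □

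**Theorem 2.7.** *Suppose that Assumption 2.5 holds and that no inverse function exists. For each compact $C\subset U$ there is $c>0$ such that every tracker with values in $C$, memory $\tau>0$ and speed $S$ satisfies*

$$S\ge c\,(V+1/\tau).$$

**Proof.** Let $s$ give the rest postures of the tracker. The set $K$ is infinite, since otherwise $s$ would be continuous. By Assumption 2.5 it contains a nonconstant rectifiable path. Traversing this path at speed $V$ gives $V\le S\max_C\|DF\|$.

Apply Lemma 2.3 to a compact neighborhood $C'\subset U$ of $C$. Choose $\eta>0$, small compared with the lengths of the circles in $Q$, so that moving a point of $C$ by at most $\eta$ keeps it in $C'$ and changes $F$ by at most $\varepsilon_0$. It remains to show that $S\tau\ge\eta$.

Suppose that $S\tau<\eta$. If $p$ and $q$ are joined by a path of length $\ell$, then (2) makes the tracker move from $s(p)$ to $s(q)$ in time $\ell/V+\tau$. So each $p$ has a neighborhood in $K$ on which $s$ is within $\eta$ of $s(p)$. Choose a finite subcover with centers $p_i$, and a subordinate partition of unity $\psi_i$.

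For $r\in K$, the postures $s(p_i)$ with $\psi_i(r)>0$ are all within $\eta$ of $s(r)$. Their mean $\gamma(r)$ with weights $\psi_i(r)$ is therefore well defined in flat coordinates. It is continuous in $r$ and lies within $\eta$ of $s(r)$. Then $r\mapsto P(\gamma(r),r)$ is an inverse function, which is a contradiction. □

**Corollary 2.8.** *If $U_r$ is nonempty and connected for every $r\in K$, then Theorem 2.6(iii) holds.*

**Proof.** Cover $K$ by finitely many compact subsets on which $F$ has continuous local inverses. The union of their images is a branch. □

By comparison, the selection theorem of Michael (1956) over an $m$-dimensional region asks that the homotopy groups of the fibers vanish through degree $m-1$. With positive memory, connectedness suffices in every dimension.

Finally, model (3) can be solved with warm starts, and the errors do not accumulate.

**Proposition 2.9.** *Let $\theta$ be a motion constructed in Theorem 2.6, and let $t_k=kh$. Starting from $\theta(t_0)$, solve (3) at each $t_k$ from the preceding output. Use any iteration that satisfies the Armijo-like condition*

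$$\Phi(x_{j+1})\le\Phi(x_j)-\vartheta\|x_{j+1}-x_j\|^2\qquad(\vartheta>0), \tag{6}$$

*and stop when $\|\nabla\Phi\|\le\epsilon$. If $h$ and $\epsilon$ are small enough, every output is within $\epsilon/\mu$ of $\theta(t_k)$.*

**Proof.** In flat coordinates, extend $\Phi$ beyond the ball of Lemma 2.3 as a smooth nonnegative coercive function. By induction on $k$, the initial point $x_0$ is within $Sh+\epsilon/\mu$ of $\theta(t_k)$, where $S$ is the speed of $\theta$. For small $h$ and $\epsilon$, uniformly in $k$, it lies in the ball and

$$\Phi(x_0)\le\min\{\mu/2,\vartheta\}\,(\eta_0/4)^2 .$$

If $x_j$ is in the ball, strong convexity gives $\|x_j-\theta(t_k)\|\le\eta_0/4$, and (6) gives $\|x_{j+1}-x_j\|\le\eta_0/4$. Hence $x_{j+1}$ is in the ball too, and the extension does not affect the iterates. At termination, strong convexity gives the bound $\epsilon/\mu$. □

NMLS with its Armijo-like search satisfies (6), and it terminates by Theorem 2.6 of Abubakar et al. (2022).

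## 3. Examples

### 3.1. Time-varying nonconvex minimization

Let $f$ be continuous on $Q\times\mathbb R^d$, and suppose that $f^*(r)=\min_xf(x,r)$ exists and is continuous. For $\varepsilon>0$ put

$$\Omega_r=\{x:f(x,r)<f^*(r)+\varepsilon\}.$$

Section 2 applies with $U=\{(x,r):x\in\Omega_r\}$ and with $F$ the projection onto $r$. In particular, if every $\Omega_r$ is connected, then $\varepsilon$-minimizers can be followed continuously with arbitrarily short memory.

Call a $(\delta,D)$-roadmap *admissible* if $\xi_{pq}$ lies in $\Omega_r$ whenever $r\in K$ and $\|r-p\|\le\delta$. A method that replans along it by a clock has speed of order $DV/\delta$. Repeatability costs only an absolute constant factor in this bound, but the memory must grow with $d$.

**Theorem 3.1.** *(a) Given an admissible $(\delta,D)$-roadmap, there is a rule with $x(t)\in\Omega_{r(t)}$ for every reference, speed at most $900DV/\delta$, and memory at most $c_0(\log^*d)\,\delta/V$.*

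*(b) For every $d$ there is such a problem, with $K$ a ball in $\mathbb R^d$, $\varepsilon=1$, and a number of variables depending on $d$, that has an admissible $(1,\sqrt2)$-roadmap and the following property. For $V=1$, every rule with $x(t)\in\Omega_{r(t)}$, memory $\tau$ and speed $S\ge1$ satisfies*

$$S(\tau+1)\ge c\log^*d,$$

*where $c>0$ is an absolute constant.*

**Proof.** Part (a) is Lemma 2.2 with $x=\gamma$.

For (b), let $K$ be the ball of radius $10$ about $0$. Let $\mathcal N\subset K$ be a finite ordered set that comes within distance $1$ of every point of $K$. Take $Q=\mathbb R^{\mathcal N}$, with coordinate vectors $u_p$, and put

$$f(x,r)=\min_{p,q\in\mathcal N}\max\big\{10\operatorname{dist}(x,[u_p,u_q]),\ \|p-r\|-3,\ \|q-r\|-3\big\}.$$

Then $f^*=0$ on $K$. Assign to each target the vector $u_p$ of a nearest point $p\in\mathcal N$, and join these vectors by segments. This is an admissible $(1,\sqrt2)$-roadmap.

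If $x\in\Omega_r$, then at most two coordinates of $x$ exceed $0.1$, and the largest exceeds $0.4$. Call the first index of a largest coordinate the *leader* of $x$. Its distance from $r$ is less than $4$.

Put $N=\lceil5S\rceil$, and let $q_j$ be the leader at time $j/N$. The coordinates indexed by $q_j$, $q_{j+1}$ and $q_{j+2}$ all exceed $0.2$ at time $(j+1)/N$. Hence

$$q_j,\ q_{j+1},\ q_{j+2}\ \text{ are never all distinct.} \tag{7}$$

Let $B=\lceil(\tau+10)N\rceil$. For increasing indices $i_{-B}<\dots<i_{30N}$ in $\{1,\dots,d\}$, consider

$$r(t)=\frac1{\sqrt{20N}}\sum_{j=-B}^{30N}\big(10-|t-j/N|\big)_+\,e_{i_j},$$

where the $e_i$ are the coordinate vectors of $\mathbb R^d$. At most $20N$ terms are nonzero at any time, so $r$ is $1$-Lipschitz with values in $K$. The vectors $r(0)$ and $r(20)$ are orthogonal, and each has squared norm at least $100/3$. Their distance exceeds $8$, so

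$$q_0\ne q_{20N}. \tag{8}$$

Put $k=B+10N+1$. For $0\le j<20N$, property (2) shows that the truth of $q_j=q_{j+1}$ is a function of the $k$ indices $i_{j-B},\dots,i_{j+10N}$. It is the same function for every $j$. Evaluating it on the reference built from just $k$ indices gives a coloring of all $k$-element subsets of $\{1,\dots,d\}$ with two colors.

Suppose that some set of $2k$ indices has all its $k$-element subsets of one color. The reference uses $k+20N\le2k$ indices, so we may choose them from this set. Then either all the leaders $q_0,\dots,q_{20N}$ agree, or consecutive ones always differ. In the second case (7) gives $q_{j+2}=q_j$. Both cases contradict (8).

Thus $d$ is smaller than the two-color Ramsey number for $k$-element subsets and homogeneous sets of size $2k$. That number is at most a tower of twos of height $O(k)$ (Erdős and Rado, 1952). Hence $\log^*d=O(k)=O(S(\tau+1))$. □

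The branch criterion can also be tested, which is not true of the classical one.

**Proposition 3.2.** *Let $Q=\mathbb R^n$ and $W=\mathbb R^d$. Let $F$ be polynomial and let $U,K$ be semialgebraic, all with rational coefficients. The existence of a branch is decidable. The existence of an inverse function is undecidable.*

**Proof.** We first show that a branch exists exactly when components $B_r$ of the fibers $U_r$ can be chosen so that $B=\bigcup_{r\in K}B_r$ is open in $F^{-1}(K)$. Given $B$, use local inverses with values in $B$ as in Corollary 2.8.

Conversely, given $Z$, let $B_r$ be the component that meets $Z$. Suppose that $y_j\to y\in B$ with $y_j\in F^{-1}(K)\setminus B$. Choose $z_j\in Z$ with $F(z_j)=F(y_j)$, and pass to a subsequence with $z_j\to z$. A path joins $y$ to $z$ in their fiber. For large $j$, formula (5) turns it into a path from $y_j$ to $z_j$ in their fiber, which is a contradiction.

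By Hardt (1980), $K$ has a finite partition into connected semialgebraic sets $K_i$ over each of which $F$ is a product. Since $F$ is open, an open choice $B$ consists over $K_i$ of one component of $F^{-1}(K_i)$. The partition and these components are computable, and openness of each of the finitely many candidates is decidable by quantifier elimination (Basu et al., 2006).

For the second claim, let $X\subset\mathbb R^5$ be a rational open polyhedral neighborhood that deformation retracts onto a finite 2-complex whose fundamental group has an unsolvable word problem (Boone, 1959). Let $K=[-1,1]^2$. Represent a given word by a rational polygonal loop $v:\partial K\to X$, and choose a rational $\varepsilon>0$ such that the $\varepsilon$-neighborhood of the loop lies in $X$. Put

$$U=\{(x,r):x\in X,\ \|r\|_\infty<\tfrac12\}\ \cup\ \{(x,r):r\ne0,\ \|x-v(r/\|r\|_\infty)\|<\varepsilon\}.$$

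The projection onto $r$ has an inverse function over $K$ exactly when $v$ is null-homotopic in $X$. □

### 3.2. Application in motion control

We consider two families of mechanisms, with $n\ge2$ and with no joint limits or obstacles.

A *planar arm* has base $p_0=0$, further joints $p_1,\dots,p_{n-1}$, and end-effector $F=p_n$. Its link lengths are $l_1,\dots,l_n>0$. A *spherical wrist* with $n+1$ axes has

$$F(\theta)=R_z(\theta_0)R_x(l_1)R_z(\theta_1)\cdots R_x(l_n)R_z(\theta_n)\in SO(3),\qquad 0<l_k<\pi,$$

where $R_x$ and $R_z$ are coordinate rotations. Its axes $p_0,\dots,p_n$ form a chain on the unit sphere with arc lengths $l_k$.

In both cases a posture is singular exactly when all the $p_k$ lie on one line, where a line on the sphere means a great circle. Continuous inverses for planar arms were studied by Bhattacharya and Pivtoraiko (2015). The proof below uses diagonal lengths as coordinates, as in Kapovich and Millson (1996).

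**Theorem 3.3.** *For every such planar arm or spherical wrist, and all $V,\tau>0$, the following hold.*

*(a) If $K$ is compact and each of its points has a nonsingular posture, there is an exact tracker with memory $\tau$ and speed $O(V+1/\tau)$.*

*(b) For each $\varepsilon>0$, all references in the whole workspace $F(Q)$ can be followed with error less than $\varepsilon$, memory $\tau$ and speed $O(V+1/\tau)$, if singular postures are allowed.*

*The implied constants depend only on the mechanism and on $K$ or $\varepsilon$.*

**Proof.** Let $\rho_k$ be the planar or spherical distance from $p_0$ to $p_k$, so that $\rho_1=l_1$. Let $\mathcal P$ be the compact convex polytope of vectors $(\rho_2,\dots,\rho_n)$ for which every triple $(\rho_{k-1},l_k,\rho_k)$ satisfies the triangle inequalities. On the sphere we also require each triple to have sum at most $2\pi$.

Every posture gives a point of $\mathcal P$. A generic posture satisfies all the inequalities strictly, so $\mathcal P$ has interior points. Let $I$ be the interval of values of $\rho_n$ on $\mathcal P$.

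An interior point of $\mathcal P$ determines a nonsingular posture. Set the first joint angle to zero, and also the last one for a wrist. Then place each $p_k$, $k\ge2$, to the left of the oriented line from $p_0$ to $p_{k-1}$.

Choose an interior point of $\mathcal P$, and join it by segments to points of $\mathcal P$ over the two endpoints of $I$. Parametrize this broken line by $\rho=\rho_n$. We obtain nonsingular postures $z(\rho)$, continuous on the interior of $I$. Up to signs and constants, the joint angles are sums of angles of the triangles $p_0p_{k-1}p_k$. By the law of cosines, the cosines of these triangle angles are, along each segment, bounded quotients of functions analytic on the closed segment. They therefore have limits at the ends, and $z$ extends continuously to $I$.

Suppose that an endpoint $\rho$ of $I$ is attained by a nonsingular posture. We claim that $z(\rho)$ can be made nonsingular. The map $F$ is open at that posture, so $\rho=0$, or $\rho=\pi$ on the sphere. Then $p_n$ lies on every line through $p_0$. Consequently the shorter chain $p_0,\dots,p_{n-1}$ is nonsingular, and $n\ge3$.

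The end distance of the shorter chain is $l_n$ or $\pi-l_n$. By openness again, it is interior to the interval of that chain. It is therefore the last coordinate of an interior point of that chain's polytope. Append $\rho$ to this point and use the result as the end of the broken line. The first triangle of $z(\rho)$ is then nondegenerate, which proves the claim.

Let $\Gamma$ be the circle that rotates the first joint of the planar arm, or the torus that rotates the first and last joints of the wrist. It also acts on targets, and $F$ is equivariant. Its orbits on targets are the level sets of $\rho$; for the wrist this is the Euler angle decomposition. Each stabilizer is trivial or a circle.

The set $Z=\Gamma\cdot z(I)$ is compact and maps onto $F(Q)$. Its fiber over a target is a continuous image of a coset of a stabilizer, so it is connected. This fiber consists of nonsingular postures whenever the target has a nonsingular posture. Hence $Z\cap F^{-1}(K)$ is a branch in case (a).

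In case (b), the set $\{(\theta,F(\theta)):\theta\in Z\}$ is a branch for the projection of $\{(\theta,r):\|F(\theta)-r\|<\varepsilon\}$ onto $r$. Theorem 2.6 completes the proof. □

**Corollary 3.4.** *A wrist with four axes, each perpendicular to the next, has an exact tracker on all of $SO(3)$ with any prescribed memory $\tau>0$. No revolute wrist has an inverse function on $SO(3)$.*

**Proof.** The axis chains $(e_3,e_1,e_2,e_3)$ and $(e_3,e_1,e_2,-e_3)$ are nonsingular and have end distances $0$ and $\pi$. By the preceding proof, every orientation has a nonsingular posture, so Theorem 3.3(a) applies. The second statement is the classical obstruction: an inverse function would embed $\pi_1(SO(3))=\mathbb Z/2$ in the torsion-free fundamental group of a torus. □

For planar arms the need for memory has an explicit form.

**Proposition 3.5.** *Let a planar arm have total length $L$ and longest link $l$. Let $K$ be the disc of radius $R>0$ about the base, and let $\varepsilon\ge0$ satisfy $R-\varepsilon>L-2l$. Suppose that a rule with memory $\tau\ge0$ follows every reference continuously with error at most $\varepsilon$, and that the direction of the longest link turns at speed at most $S$. Then $S\tau\ge2\pi/3$.*

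**Proof.** Suppose that $S\tau<2\pi/3$. Triangulate $K$ with edges of length at most $\ell$, where $S(\tau+\ell/V)<2\pi/3$. Orient the edges, taking the boundary edges to be counterclockwise arcs.

For each edge, let the reference rest at its start, traverse it at speed $V$, and rest at its end. Let $\Delta$ be the net real change in the angle of the longest link. Then $|\Delta|<2\pi/3$. Modulo $2\pi$, the number $\Delta$ is the difference of the two rest angles. The signed sum around a triangle is thus a multiple of $2\pi$ of modulus less than $2\pi$, so it vanishes. Adding over all triangles, the sum over the boundary edges vanishes.

When $\|r\|=R$, the longest link cannot point opposite to $r$. Otherwise the component of $F(\theta)$ along $r$ would be at most $L-2l<R-\varepsilon$. So along boundary edges, the angle from $r$ to the link varies continuously in $(-\pi,\pi)$. Its changes cancel around the boundary, while $r$ turns through $2\pi$. The boundary sum is therefore $2\pi$, which is a contradiction. □

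**Remark 3.6.** The arm of Abubakar et al. (2022) has two unit links. By Theorem 3.3(b), it can follow every reference in its whole disc-shaped workspace, continuously and repetitively, to any prescribed positive accuracy. By Proposition 3.5, no memoryless rule of bounded speed achieves any accuracy $\varepsilon<2$ there.

Their particular Lissajous curve stays in $0<\|r\|<2$, where the usual elbow formula is an inverse function. Their initial posture misses the first target by $\sqrt3/10$, which may account for the isolated shift they report. The obstruction treated here arises when one model must serve the whole workspace.

## 4. Conclusions

Under Assumption 2.5, continuous tracking with finite memory is possible exactly when a branch exists. Model (3) then achieves it with any positive memory, and with the optimal order of joint speed when there is no inverse function. This includes planar arms and wrists on regions where no inverse function exists.

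Three limitations remain. First, the criterion is proved necessary for trackers whose rest posture is independent of history. We do not claim necessity for trackers that only send periodic references to periodic motions.

Second, the motion is continuous in time but need not depend continuously on the reference. This is unavoidable on a convex region with no inverse function, since following straight segments from a fixed target would otherwise define one.

Third, the constants are not optimized, the roadmap may be large, and no numerical experiments are reported.
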